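# On deficiency rates and large deviations in the comparison of Markov chain experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two different Markov chains may carry information about the same unknown parameter. Le Cam's deficiency measures what can be lost, in the worst decision problem, by observing $n$ steps of the first chain instead of $rn$ steps of the second. We find its exponential rate for all but finitely many $r$, for any finite parameter set and any pattern of zero transitions. We also find the ratio below which the deficiency vanishes exactly. The tool is a comparison criterion for general processes, which gives the rate for independent observations on arbitrary sample spaces as well.

Keywords: Markov Chain, Comparison of Experiments, Deficiency, Large Deviations.

## 1 Introduction

Two different Markov chains may carry information about the same unknown parameter. We ask how much a statistician can lose by observing $n$ steps of the first chain instead of $rn$ steps of the second. The loss in the worst decision problem is measured by Le Cam's deficiency $\delta_n$ [LeC64]. In this paper we find the exponential rate of $\delta_n$ for finite parameter sets.

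Two extreme cases have been studied. In one of them the second experiment reveals the parameter, so that $\delta_n$ has the order of the minimal Bayes risk. Its rate is due to Chernoff [Che52] and Torgersen [Tor81] for iid. observations, and to Scheffel and von Weizsäcker [SW97] for finite Markov chains with arbitrary zero transitions.

The other extreme is Blackwell's question [Bla51] of when $\delta_n=0$ for large $n$. For iid. observations, sufficient and nearly necessary conditions were found by Mu, Pomatto, Strack and Tamuz [MPST21] for two parameters, and by Farooq, Fritz, Haapasalo and Tomamichel [FFHT24] for finitely many. See [VTH24] for two classes of unequal supports and [Haa26] for continuous sample spaces. The proofs for more than two parameters use the algebra of product experiments, and hence independence.

Between these extremes the case of two parameters is accessible, because the deficiency is then determined by tests [Tor70]. Error exponents for the conversion of iid. pairs are studied in [LCRTK24]. With three or more parameters tests no longer suffice. Here we know of no earlier determination of the rate, even for iid. observations on a finite set.

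The results are stated in sections 3, 4 and 6. For all but finitely many $r$ we show that

$$\lim_{n\to\infty}\sqrt[n]{\delta_n}=e^{-\Delta(r)}.$$

If the transition matrices $\pi_\theta$ of the first chain have the same zeroes, and so have the matrices $\pi'_\theta$ of the second, then $\Delta$ is obtained as follows (Theorem 1). Put $\pi_t(i,j)=\prod_\theta\pi_\theta(i,j)^{t_\theta}$ and let $\rho$ be the spectral radius. Take the Legendre transforms of $\log\rho(\pi_t)$ and $r\log\rho(\pi'_t)$ over the faces of the simplex and over certain cones at its vertices. Then $\Delta(r)$ is the lowest level at which two corresponding transforms are in the wrong order.

For general zero patterns the spectral radii of the $\pi_t$ do not determine the rate. They do not even decide Blackwell's question. Theorem 2 answers both questions by means of the strings of [SW97]. Theorem 3 treats iid. observations on arbitrary spaces and a further class of dependent processes.

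All three theorems are deduced in section 5 from Theorem 4, which assumes neither independence nor the Markov property. It says that on the exponential scale two kinds of decision problems control all others: naming a false parameter, and testing one parameter against the rest.

## 2 Notations

Throughout, $\Theta$ is a set of $l\ge2$ parameters. Inequalities between vectors, including strict ones, are meant in every coordinate. A number added to a vector is added to every coordinate. We put $y^+=\max(0,\max_\eta y_\eta)$ and $\inf\emptyset=\infty$.

An experiment $\mathcal E=(P_\theta)_{\theta\in\Theta}$ is a family of laws of a process. Observation up to time $n$ gives the experiment $\mathcal E_n=(P^n_\theta)$, with densities $p^n_\theta$ relative to some measure $\nu$. The objects belonging to a second experiment $\mathcal F$ carry a prime. The deficiency is

$$\delta(\mathcal E_n,\mathcal F_m)=\inf_M\max_\theta\|MP^n_\theta-P'^m_\theta\|,$$

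where $M$ runs over the Markov kernels and $\|\cdot\|$ is the total variation norm. We always assume $m_n/n\to r\in(0,\infty)$ and write $\delta_n=\delta(\mathcal E_n,\mathcal F_{m_n})$.

Let $L^n_\theta$ be the vector with coordinates $L^n_{\theta\eta}=\frac1n\log(p^n_\theta/p^n_\eta)$, $\eta\ne\theta$. Under $P_\theta$ these take values in $(-\infty,\infty]$.

**Definition 1:** *The experiment $\mathcal E$ has exponents if the following limits exist, possibly as $+\infty$, for all nonempty $T\subset\Theta$, $z\in\mathbb R^T$, $\theta\in\Theta$ and $y\in\mathbb R^{\Theta\setminus\{\theta\}}$:*

$$f_T(z)=\lim_{n\to\infty}-\frac1n\log\int\min_{\theta\in T}e^{-nz_\theta}p^n_\theta\,d\nu,\tag{1}$$

$$g_\theta(y)=\lim_{\kappa\downarrow0}\lim_{n\to\infty}-\frac1n\log P_\theta(L^n_\theta\ge y-\kappa).\tag{2}$$

*In (2) we only require that an inner $\liminf$ and an inner $\limsup$ lead to the same value.*

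**Remark 1:**

i) Up to normalisation, the integral in (1) is the minimal Bayes risk for naming an element of $T$ which is not the true parameter. The probability in (2) is that of accepting $\theta$ correctly in a test against all other parameters.

ii) In (1), $z$ may be replaced by a sequence $z_n\to z$. We have $g_\theta(y-\kappa)\uparrow g_\theta(y)$ as $\kappa\downarrow0$. If $y_n\to y$, then $P_\theta(L^n_\theta\ge y_n)\le e^{-ng_\theta(y)+o(n)}$. If $y_n\to w<y$, then $P_\theta(L^n_\theta\ge y_n)\ge e^{-ng_\theta(y)-o(n)}$.

iii) If $\mathcal F$ has exponents, then the sequence $\mathcal F_{m_n}$, normalised by $\frac1n$, has the exponents

$$f^r_T(z)=rf'_T(z/r),\qquad g^r_\theta(y)=rg'_\theta(y/r).$$

A more informative experiment has larger $f_T$ and smaller $g_\theta$. Our rate function records the first failure of this order.

**Definition 2:** *If $\mathcal E$ and $\mathcal F$ have exponents, let*

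$$\Delta(r)=\inf\Big(\{f_T(z):z\ge0,\ f_T(z)<f^r_T(z)\}\ \cup\ \{g^r_\theta(y)+y^+:g^r_\theta(y)<g_\theta(y)\}\Big),\tag{3}$$

*where $T,z,\theta,y$ all vary.*

Two regularity conditions will be used, one for each experiment.

**(S)** There is $h_0>0$ with $g_\theta(\tau y+(1-\tau)h_0)\le\tau g_\theta(y)$ for all $\theta$, $y$ and $0<\tau<1$.

**(C)** For $\theta\neq\eta$ there is $D'_{\theta\eta}\in(0,\infty]$ such that $P'_\theta(L'^n_{\theta\eta}\notin U)$ decays exponentially for every neighbourhood $U$ of $D'_{\theta\eta}$ in $(-\infty,\infty]$.

A *Markov experiment* is given by pairwise different irreducible transition matrices $\pi_\theta$ on a finite set $S$ and by initial distributions $\mu_\theta$. For a nonnegative matrix $\lambda$ let $\mathcal M^\lambda$ be the set of distributions $Q\ll\lambda$ on $S^2$. Let $\mathcal M^\lambda_s$ consist of those whose two marginals coincide, and call this marginal $(Q_i)$. For $Q\in\mathcal M_s^{\pi_\theta}$ put

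$$K_\theta(Q)=\sum_{i,j}Q_{ij}\log\frac{Q_{ij}}{Q_i\,\pi_\theta(i,j)}.$$

This function is continuous, convex and nonnegative. Its only zero is the stationary pair distribution $Q^\theta$ of $\pi_\theta$. The empirical distribution of the first $n$ transitions is denoted by $\hat m_n$.

Let $\mathbb H=\{t\in\mathbb R^\Theta:\sum t_\theta=1\}$, let $\Sigma=\{t\in\mathbb H:t\ge0\}$, and put

$$\Sigma_T=\{t\in\Sigma:t_\theta>0\iff\theta\in T\},\qquad\Gamma_\theta=\{t\in\mathbb H:t_\eta\le0\text{ for }\eta\ne\theta\}.$$

In $\langle t,z\rangle$ we sum over the indices of $z$. As before, $\pi_t(i,j)=\prod_\theta\pi_\theta(i,j)^{t_\theta}$. In such products, factors with exponent $0$ are omitted. The product is $0$ if a base with positive exponent vanishes. Otherwise it is $\infty$ if a base with negative exponent vanishes.

## 3 The deficiency rates

We start from the comparison with the experiment $\mathcal T$ which reveals the parameter. The deficiency $\delta(\mathcal E_n,\mathcal T)$ is twice the minimax probability of error. So Proposition 1 and Theorem 1 of [SW97] give the following.

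**Proposition 1:** *Let $\mathcal E$ be a Markov experiment in which the $\pi_\theta$ have the same zeroes and the $\mu_\theta$ have the same zeroes. Then*

$$\lim_{n\to\infty}\frac1n\log\delta(\mathcal E_n,\mathcal T)=\max_{\#T=2}\ \inf_{t\in\Sigma_T}\log\rho(\pi_t).$$

Our first theorem replaces $\mathcal T$ by a second chain.

**Theorem 1:** *Let $\mathcal E$ and $\mathcal F$ both satisfy the assumptions of Proposition 1. Put $\Lambda(t)=\log\rho(\pi_t)$ and $\Lambda'(t)=\log\rho(\pi'_t)$.*

*a) The exponents of $\mathcal E$ are*

$$f_T(z)=\sup_{t\in\Sigma_T}\big(\langle t,z\rangle-\Lambda(t)\big),\qquad g_\theta(y)=\sup_{t\in\Gamma_\theta}\big(-\langle t,y\rangle-\Lambda(t)\big).\tag{5}$$

*The same formulas with $r\Lambda'$ in place of $\Lambda$ give $f^r_T$ and $g^r_\theta$.*

*b) The function $\Delta$ is nonincreasing with finitely many discontinuities, and*

$$\Delta(r+)\le\liminf_{n\to\infty}-\frac1n\log\delta_n\le\limsup_{n\to\infty}-\frac1n\log\delta_n\le\Delta(r).\tag{4}$$

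*c) Let*

$$R=\inf_t\frac{\log\rho(\pi_t)}{\log\rho(\pi'_t)},\tag{6}$$

*where $t$ runs over $\Sigma\cup\bigcup_\theta\Gamma_\theta$ without the vertices of $\Sigma$. If $r<R$, then $\delta_n=0$ for all large $n$. If $r>R$, then $\Delta(r)<\infty$, and so $\delta_n>0$ for all large $n$.*

**Remark 2:**

i) For matrices with identical rows, $\rho(\pi_t)$ is the Hellinger transform. Then (6) is the dominance ratio of [MPST21] if $l=2$, and it corresponds to the conditions of [FFHT24] in general.

ii) The gap in (4) at a discontinuity cannot be closed. If $m_n/n$ tends to $r$ slowly enough from above, the rate is $\Delta(r+)$. If it does so from below, the rate is $\Delta(r-)$, which therefore equals $\Delta(r)$.

## 4 Extensions

One might expect the functions $\Lambda$ and $\Lambda'$ to govern the comparison for all zero patterns. They do not.

**Example 1:** *Let $\Theta=\{0,1\}$, take uniform initial distributions, and let*

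$$\pi_0=\begin{pmatrix}\frac12&\frac12&0\\0&\frac18&\frac78\\1&0&0\end{pmatrix},\qquad\pi_1(\varepsilon)=\begin{pmatrix}\frac18&\varepsilon&\frac78-\varepsilon\\\frac12&\frac12&0\\0&1&0\end{pmatrix}.$$

*Let $\mathcal E$ correspond to $\varepsilon=\frac18$ and $\mathcal F$ to $\varepsilon=0$. For $t\in\Sigma_\Theta$ the matrices $\pi_t$ and $\pi'_t$ are triangular with the same diagonal. Outside $\Sigma$ both have an infinite entry. Thus $\Lambda=\Lambda'$, which suggests $R=1$. But we shall see that $\delta_n=4^{-n+o(n)}$ for every $r>\frac23$.*

The missing information is the order in which a path can visit the classes common to several chains. We recall the notion introduced for this purpose in [SW97].

**Definition 3:** *A class of a nonnegative matrix $\lambda$ is a strongly connected component of its graph which contains a cycle (possibly a loop). A $\lambda$-string is a union $I=E_1\cup\dots\cup E_k$ of distinct classes such that each $E_{h+1}$ can be reached from $E_h$ in this graph. The set of strings for which $E_1$ can be reached from the state $i$ is denoted by $\mathcal S^\lambda(i)$.*

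For $T\subset\Theta$ put $\lambda_T=\min_{\theta\in T}\pi_\theta$. Let $\mathcal S(T)$ be the union of the sets $\mathcal S^{\lambda_T}(i)$ over all $i$ with $\min_{\theta\in T}\mu_\theta(i)>0$. Let $\pi^I_t$ be the restriction of $\pi_t$ to $I\times I$. For $\mu_\theta(i)>0$ define

$$\Theta_{\theta,i}=\{\eta\ne\theta:\pi_\theta\ll\pi_\eta,\ \mu_\eta(i)>0\}.$$

These are the parameters which a $\theta$-path from $i$ can never rule out. Let $\Gamma_{\theta,i}$ be the set of $t\in\Gamma_\theta$ which vanish outside $\Theta_{\theta,i}\cup\{\theta\}$. On the second experiment we impose the condition

**(I)** For each $\theta$, the set $\Theta'_{\theta,i}$ is the same for all $i$ with $\mu'_\theta(i)>0$.

It holds for stationary chains, and whenever each $\mu'_\theta$ is a point mass. We can now state the general result for Markov chains.

**Theorem 2:** *Every Markov experiment has the exponents*

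$$f_T(z)=\min_{I\in\mathcal S(T)}\ \sup_{t\in\Sigma_T}\big(\langle t,z\rangle-\log\rho(\pi^I_t)\big),\tag{7}$$

$$g_\theta(y)=\min_{i:\,\mu_\theta(i)>0}\ \sup_{t\in\Gamma_{\theta,i}}\big(-\langle t,y\rangle-\log\rho(\pi_t)\big).\tag{8}$$

*Let $\mathcal E$ and $\mathcal F$ be Markov experiments, and let $\mathcal F$ satisfy (I). Then $\Delta$ is nonincreasing with finitely many discontinuities, and (4) holds. Put $R=\sup(\{0\}\cup\{r:\Delta(r)=\infty\})$. For all large $n$ we have $\delta_n=0$ if $r<R$, and $\delta_n>0$ if $r>R$.*

**Remark 3:** Total information is the case $S'=\Theta$ with $\mu'_\theta$ concentrated at $\theta$. Then $g'_\theta=0$, and $f'_T=\infty$ for $\#T\ge2$. The first set in (3) has the infimum $c_0=\min_{\#T=2}f_T(0)$. The second set contains nothing smaller, because for $0\le h<c_0$

$$P_\theta(L^n_{\theta\eta}<h)\le e^{nh}\int p^n_\theta\wedge p^n_\eta\,d\nu\longrightarrow0.$$

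So $\Delta=c_0$, and (7) gives the risk rate of [SW97], Theorem 2.

**Example 2:** *We return to Example 1. All sets $\Theta_{\theta,i}$ and $\Theta'_{\theta,i}$ are empty, so $g_\theta=g'_\theta=0$. Both experiments have the classes $\{1\}$ and $\{2\}$, but their union is a string only in $\mathcal E$. Put $a^1=(1,3)\log2$ and $a^2=(3,1)\log2$. By (7), $f_\Theta(z)$ is the minimum of $\max_\theta(z_\theta+a_\theta)$ over the segment from $a^1$ to $a^2$. For $f^r_\Theta(z)$ the minimum is over the two points $ra^1$ and $ra^2$ only.*

*If $r\le\frac23$, every point of the segment dominates one of these two points, so $\Delta(r)=\infty$. If $r>\frac23$, then $f_\Theta(0)=\log4<f^r_\Theta(0)$, so $\Delta(r)=\log4$. Hence $R=\frac23$.*

The formula for the rate is not restricted to finite state spaces.

**Theorem 3:** *Let each of $\mathcal E$ and $\mathcal F$ be of one of the following kinds.*

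*i) A Markov experiment.*

*ii) Iid. observations with pairwise different laws on an arbitrary measurable space. Here $\Lambda(t)=\log\int\prod_\theta(p^1_\theta)^{t_\theta}d\nu$.*

*iii) A process with mutually equivalent $P^n_\theta$ for which $\Lambda(t)=\lim\frac1n\log\int\prod_\theta(p^n_\theta)^{t_\theta}d\nu$ exists, is finite and differentiable on $\mathbb H$, and is negative at the midpoints of the edges of $\Sigma$.*

*If $\mathcal F$ is of kind i), assume (I). If it is of kind ii), assume Cramér's condition: whenever $P'^1_\theta\ll P'^1_\eta$, some positive power of $p'^1_\theta/p'^1_\eta$ is $P'_\theta$-integrable.*

*Then the exponents in the cases ii) and iii) are given by (5), $\Delta$ is nonincreasing, and (4) holds. In particular $-\frac1n\log\delta_n\to\Delta(r)$ outside a countable set of $r$.*

**Example 3:** *In contrast to Proposition 1, the rate is not determined by pairs of parameters. Let $l=3$. In $\mathcal E$ each observation shows $\theta$ with probability $\frac12$ and is blank otherwise. In $\mathcal F$ each observation is uniform on $\Theta\setminus\{\theta\}$. On every pair of parameters the two experiments are equivalent. But $f_T(z)=\log2+\max z$ for $\#T\ge2$, while $f'_\Theta=\infty$ and $g_\theta=g'_\theta=0$. Hence $\Delta(r)=\log2$ for every $r>0$.*

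**Example 4:** *Let $\Theta=\{0,1\}$ and let $\mathcal E$ be as in Theorem 1.*

*i) Let each observation in $\mathcal F$ be blank with probability $1/e$ and show $\theta$ otherwise. Then $f^r_\Theta(z)=r+\max z$ and $g^r_\theta=0$. Formulas (9) and (10) below give*

$$\Delta(r)=\inf\{K_0(Q)\vee K_1(Q):K_0(Q)\wedge K_1(Q)<r\}.$$

*As $r$ grows, this passes from the smaller Stein exponent through Hoeffding's exponents to Chernoff's.*

*ii) Let $\mathcal F$ be a Gaussian shift, so that $\Lambda'(t)$ is a negative multiple of $t_0t_1$. For small $r$ we have $\Lambda\le r\Lambda'$ on $\Sigma$, and the first set in (3) is empty. Still $\Delta(r)<\infty$, since $g^r_\theta$ is finite while $g_\theta(y)=\infty$ for large $y$. Together with Example 3, this shows that both sets in (3) are needed.*

## 5 Proofs of Theorems 1, 2 and 3

By Theorem 4 in section 6, $\Delta$ is nonincreasing and (4) holds as soon as both experiments have exponents, $\mathcal E$ satisfies (S) and $\mathcal F$ satisfies (C). We verify these hypotheses. The known facts on Markov chains which we need are collected in Proposition 2 at the end of this section.

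**I.** We first prove (7), following the minimax argument of [SW97]. Fix $\theta\in T$, put $\lambda=\lambda_T$, and fix a state $i$ charged by all $\mu_\eta$, $\eta\in T$. A path $\omega$ from $i$ contributes to (1) only if $\hat m_n(\omega)\in\mathcal M^\lambda$. Up to a factor bounded away from $0$ and $\infty$, its contribution is its $P_\theta$-probability times $e^{-n\varphi(\hat m_n(\omega))}$, where

$$\varphi(Q)=\max_{\eta\in T}\big(z_\eta+\ell_\eta(Q)\big),\qquad\ell_\eta(Q)=\sum_{j,k}Q_{jk}\log\frac{\pi_\theta(j,k)}{\pi_\eta(j,k)}.$$

The function $\varphi$ is continuous on the compact set $\mathcal M^\lambda$, and $\ell_\eta=K_\eta-K_\theta$ on $\mathcal M^\lambda_s$. Let $\mathcal M^\lambda_s(I)$ be the set of $Q\in\mathcal M^\lambda_s$ concentrated on $I\times I$. Proposition 2 a) and Varadhan's lemma, summed over $i$, give

$$f_T(z)=\min_{I\in\mathcal S(T)}\ \min_{Q\in\mathcal M^\lambda_s(I)}\ \max_{\eta\in T}\big(z_\eta+K_\eta(Q)\big).\tag{9}$$

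If there is no string, both sides are infinite.

Write the maximum as a supremum over $t\in\Sigma_T$. The set $\mathcal M^\lambda_s(I)$ is compact and convex, so the minimax theorem [Sio58] allows us to minimise over $Q$ first. Every such $Q$ is a convex combination of stationary distributions on the single classes of $I$, and the $K_\eta$ are affine on these combinations. Proposition 2 b), applied to each class, therefore gives $\min_Q\sum t_\eta K_\eta(Q)=-\log\rho(\pi^I_t)$. This proves (7).

**II.** Next we prove (8). Fix $\theta$ and $i$ with $\mu_\theta(i)>0$, and let $g_{\theta,i}(y)$ be the supremum in (8). For $t\in\Gamma_{\theta,i}$ the matrix $\pi_t$ has the same zeroes as $\pi_\theta$. By Proposition 2 b) and the minimax theorem,

$$g_{\theta,i}(y)=\min\{K_\theta(Q):Q\in\mathcal M_s^{\pi_\theta},\ \ell_\eta(Q)\ge y_\eta\text{ for }\eta\in\Theta_{\theta,i}\}.\tag{10}$$

Let $P_{\theta,i}$ be the law of the chain started at $i$. Chebyshev's inequality gives

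$$P_{\theta,i}(L^n_\theta\ge y)\le C_t\,e^{n\langle t,y\rangle}\rho(\pi_t)^n\qquad(t\in\Gamma_{\theta,i}).$$

So the exponent (2) under $P_{\theta,i}$ is at least $g_{\theta,i}(y)$.

For the converse, choose $k$ such that from every state some $\pi_\theta$-possible path of $k$ steps uses all $\pi_\theta$-possible transitions. Let $Q$ be admissible in (10). By Proposition 2 a) with $\lambda=\pi_\theta$, the event that $\ell_\eta(\hat m_{n-k})>y_\eta-\kappa/2$ for all $\eta\in\Theta_{\theta,i}$ has probability at least $e^{-nK_\theta(Q)-o(n)}$. With conditional probability bounded away from zero, the last $k$ steps use all possible transitions. On both events together, and for large $n$, we have $L^n_{\theta\eta}\ge y_\eta-\kappa$ for $\eta\in\Theta_{\theta,i}$ and $L^n_{\theta\eta}=\infty$ for the other $\eta$. Thus the exponent equals $g_{\theta,i}(y)$. Summing over $i$ gives (8).

**III.** We complete the proof of Theorem 2.

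1. Each $g_{\theta,i}$ is convex. For $\eta\in\Theta_{\theta,i}$ we have $\ell_\eta(Q^\theta)=K_\eta(Q^\theta)>0$. By (10), all $g_{\theta,i}$ therefore vanish at a small constant vector $h_0>0$. So each of them satisfies the inequality in (S), and so does their minimum.

2. Consider $\mathcal F$, and write $\Theta'_\theta$ for the common set in (I). For $\eta\in\Theta'_\theta$ we have $L'^n_{\theta\eta}=\ell'_\eta(\hat m_n)+O(1/n)$. Since $K'_\theta$ has a unique zero, Proposition 2 a) gives (C) with $D'_{\theta\eta}=K'_\eta(Q'^\theta)>0$. For any other $\eta$, either the initial state rules out $\eta$, or every block of $k$ steps does so with conditional probability bounded away from zero. Then (C) holds with $D'_{\theta\eta}=\infty$.

3. Theorem 4 a) now gives (4) and the monotonicity of $\Delta$. In particular $\delta_n>0$ for large $n$ if $r>R$. The initial state together with $\hat m_n$ is a sufficient statistic. It has polynomially many values, and their nonzero probabilities are at least $e^{-Cn}$ for some $C$. So Theorem 4 b) gives $\delta_n=0$ for large $n$ if $r<R$.

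4. The entries of the matrices in (7) and (8) are zero or exponentials of linear functions of $t$. The spectral radius is a semialgebraic function of the entries. Hence $\Delta$ is first order definable in the real field with exponentiation. This structure is o-minimal [Wil96], so a definable function of one variable has finitely many discontinuities ([Dri98], Chapter 3). This proves Theorem 2.

**IV.** In the situation of Theorem 1 the only string is $S$, and $\Gamma_{\theta,i}=\Gamma_\theta$. This gives a) and b).

Adding a constant to $z$ adds the same constant to $f_T$ and $f^r_T$. So $\Delta(r)=\infty$ if and only if $f_T\ge f^r_T$ and $g_\theta\le g^r_\theta$ everywhere. The functions $\Lambda$ and $\Lambda'$ are convex and continuous. By Legendre duality the condition means that $\Lambda\le r\Lambda'$ on $\Sigma$ and $\Lambda\ge r\Lambda'$ on every $\Gamma_\theta$.

Now $\Lambda'(t)=-\min_Q\sum t_\eta K'_\eta(Q)$. Except at the vertices, this is negative on $\Sigma$, because the $K'_\eta$ have different zeroes. It is positive on $\Gamma_\theta$ except at the vertex, as one sees by inserting $Q'^\theta$. So the condition is equivalent to $r\le R$ with $R$ as in (6). This proves Theorem 1.

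**V.** For Theorem 3 it remains to treat the kinds ii) and iii). Fix $\theta$.

1. Let $A$ be the set of $\eta\ne\theta$ with $P^n_\theta\ll P^n_\eta$ for all $n$. For $s\in\mathbb R^A$ put

$$\psi(s)=\lim\frac1n\log\mathbb E_\theta\exp\Big(n\sum_{\eta\in A}s_\eta L^n_{\theta\eta}\Big).$$

This function is convex and lower semicontinuous. The vectors $(L^n_{\theta\eta})_{\eta\in A}$ satisfy the large deviation lower bound for open sets, with the convex conjugate $\psi^*$ as rate function. In case ii) this is Cramér's theorem, which needs no moment condition ([DZ98], Corollary 6.1.6). In case iii) it is the Gärtner–Ellis theorem ([DZ98], Theorem 2.3.6).

The function $G(y)=\inf\{\psi^*(x):x\ge y\}$ on $\mathbb R^A$ is convex and nondecreasing. Its conjugate equals $\psi(s)$ for $s\ge0$ and $\infty$ elsewhere. Hence its lower semicontinuous hull is

$$\lim_{\kappa\downarrow0}G(y-\kappa)=\sup_{s\ge0}\big(\langle s,y\rangle-\psi(s)\big).$$

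This is the second expression in (5), since $\Lambda(t)=\infty$ if $t_\eta<0$ for some $\eta\notin A$. The lower bound and Chebyshev's inequality show that it equals $g_\theta(y)$. The coordinates $\eta\notin A$ cause no change: as in II, the last $l$ observations make them all infinite with a probability independent of $n$.

2. Let $\theta\in T$. Bounding the minimum in (1) by geometric means shows that $f_T$ is at least the first expression in (5).

For the converse in case ii), restrict every observation to $W=\{p^1_\eta>0\text{ for all }\eta\in T\}$. If $P^1_\theta(W)=0$, both sides are infinite. Otherwise define $\psi$ as in step 1, with $T\setminus\{\theta\}$ in place of $A$ and the expectation restricted to $W^n$. In case iii) no restriction is needed.

The integral in (1) is the restricted expectation of $e^{-n\varphi(L^n_\theta)}$, where $\varphi(x)=\max_{\eta\in T}(z_\eta+x_\eta)$ and $x_\theta=0$. By the same lower bounds, its exponent is at most $\inf(\varphi+\psi^*)$. By Fenchel's duality theorem ([Roc70], Theorem 31.1), this equals the maximum of $\langle t,z\rangle-\psi((-t_\eta)_{\eta\in T\setminus\{\theta\}})$ over the closure of $\Sigma_T$. That function is continuous there and equals $\langle t,z\rangle-\Lambda(t)$ on $\Sigma_T$. This proves (5).

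3. In case ii), $L^n_{\theta\eta}$ converges in probability to the Kullback–Leibler distance, which lies in $(0,\infty]$. Under Cramér's condition the convergence is exponentially fast. Indeed, for $\eta\in A$ the moment generating function is finite near $0$, and for $\eta\notin A$ the probability of $L^n_{\theta\eta}<\infty$ decays geometrically.

In case iii), $L^n_\theta$ converges exponentially fast to $\nabla\psi(0)$, with $\psi$ as in step 1. This vector is positive, by convexity and the assumption on the midpoints.

Thus $\mathcal F$ satisfies (C). In both cases $g_\theta$ is convex and vanishes at a small constant $h_0>0$, so $\mathcal E$ satisfies (S). *q.e.d.*

Part a) of the following proposition is Theorem 4 of [SW97]. For part b) see [SW97], Proposition 2, and [Ell85], Theorem IX.4.4.

**Proposition 2:** *a) Let $\lambda\ll\pi_\theta$ and $i\in S$. Let $\mathcal R$ be the union of the sets $\mathcal M^\lambda_s(I)$, $I\in\mathcal S^\lambda(i)$. For relatively open $U\subset\mathcal M^\lambda$ and closed $V\subset\mathcal M^\lambda$,*

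$$\liminf\frac1n\log P_{\theta,i}(\hat m_n\in U)\ge-\inf_{U\cap\mathcal R}K_\theta,\qquad\limsup\frac1n\log P_{\theta,i}(\hat m_n\in V)\le-\inf_{V\cap\mathcal R}K_\theta.$$

*b) Every irreducible nonnegative matrix $\lambda$ satisfies*

$$-\log\rho(\lambda)=\min_{Q\in\mathcal M^\lambda_s}\sum_{i,j}Q_{ij}\log\frac{Q_{ij}}{Q_i\,\lambda(i,j)}.$$

## 6 A Large Deviation Criterion for the Comparison of Experiments

In this section the processes are arbitrary. Large deviation limits of experiments were used in [PS98] to find the rates of minimax risks, and the risk of naming a false parameter is studied for iid. observations in [MNW24]. A deficiency, however, is a supremum of differences of risks. To bound it we must construct a kernel which reproduces probabilities with an error far smaller than the probabilities themselves, although we know only their exponential orders.

**Theorem 4:** *Let $\mathcal E$ and $\mathcal F$ have exponents. Suppose that $\mathcal E$ satisfies (S) and $\mathcal F$ satisfies (C).*

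*a) The function $\Delta$ is nonincreasing and (4) holds.*

*b) Suppose in addition that $\mathcal E_n$ and $\mathcal F_n$ have sufficient statistics with $e^{o(n)}$ values, whose nonzero probabilities are at least $e^{-Cn}$ for some $C$. If $\Delta(r+)=\infty$, then $\delta_n=0$ for all large $n$.*

We represent an outcome of a finite experiment by the vector of its $l$ probabilities. A kernel splits these vectors and merges the pieces. The first lemma turns crude inequalities between such vectors into an exact kernel. Its last step is related to the inversion of an almost diagonal error matrix in [FFHT24], Lemma 12.

**Lemma 1:** *Let $X$ and $J$ be finite sets and $N\ge\max(\#X,\#J,l)$. Let $v_x$ $(x\in X)$, $u_\theta$ $(\theta\in\Theta)$ and $q_j$ $(j\in J)$ be vectors in $[0,\infty)^\Theta$ with $\sum v_x+\sum u_\theta=\sum q_j$, and let the $u_\theta$ be linearly independent. If $q_j(\theta)>0$, say that a vector $v$ serves the pair $(j,\theta)$ if $v(\theta)>0$ and*

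$$\frac{v(\eta)}{v(\theta)}\le\frac1{2N}\,\frac{q_j(\eta)}{q_j(\theta)}\qquad\text{for all }\eta\ne\theta.$$

*Assume the following.*

*(A) For every $x$ there is $j(x)$ with $v_x\le q_{j(x)}/(2N)$.*

*(B) Every pair $(j,\theta)$ with $q_j(\theta)>0$ is served by $u_\theta$, or by some $v_x$ with $v_x(\theta)\ge N^2q_j(\theta)$.*

*Then there is a stochastic matrix $M$ with $q_j=\sum_xM(x,j)v_x+\sum_\theta M(\theta,j)u_\theta$ for all $j$.*

**Proof:** Assign to each pair in (B) one such serving vector. Let $s_{j\theta}$ be the multiple of it with $s_{j\theta}(\theta)=q_j(\theta)$. Then $s_{j\theta}(\eta)\le q_j(\eta)/(2N)$ for $\eta\ne\theta$. For numbers $\gamma_{j\theta}\in[0,1]$, indexed by these pairs, put

$$w_x(\gamma)=1-\sum_{(j,\theta)\text{ assigned to }v_x}\gamma_{j\theta}\,\frac{q_j(\theta)}{v_x(\theta)}.$$

There are at most $N^2$ pairs, so $w_x(\gamma)\in[0,1]$. Define

$$\Psi(\gamma)_{j\theta}=1-\frac1{q_j(\theta)}\Big(\sum_{x:\,j(x)=j}w_x(\gamma)v_x(\theta)+\sum_{\eta\ne\theta}\gamma_{j\eta}s_{j\eta}(\theta)\Big).$$

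Each of the two sums lies between $0$ and $q_j(\theta)/2$. So the continuous map $\Psi$ sends the unit cube into itself and has a fixed point $\gamma$. For this $\gamma$,

$$q_j=\sum_{x:\,j(x)=j}w_x(\gamma)v_x+\sum_\theta\gamma_{j\theta}s_{j\theta}.$$

In the coordinates where $q_j$ is positive this is the fixed point equation. In the other coordinates all terms vanish.

We have written each $q_j$ as a nonnegative combination of the $v_x$ and $u_\theta$. By the definition of $w_x$, the coefficients of each $v_x$ add up to $1$. Let those of $u_\theta$ add up to $k_\theta$. Summation over $j$ gives $\sum(k_\theta-1)u_\theta=0$, so all $k_\theta$ equal $1$. *q.e.d.*

The second lemma reduces general sample spaces to small ones. Note that Definition 1, (S) and (C) make sense for any sequence of experiments.

**Lemma 2:** *There are experiments $\mathcal E^-_n$ and $\mathcal E^+_n$ with at most $(n^2+2)^l$ outcomes such that $\mathcal E^-_n$ is a randomisation of $\mathcal E_n$ and $\mathcal E_n$ is a randomisation of $\mathcal E^+_n$. Both sequences inherit from $\mathcal E$ the exponents and each of the properties (S) and (C).*

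**Proof:** Choose $\nu$ such that $\max_\theta p_\theta=1$, where $p=p^n$. Then $\nu$ has mass at most $l$. The points $0$ and $e^{-k}$, $k=0,\dots,n^2$, cut $[0,1]^\Theta$ into boxes.

For $\mathcal E^-_n$ observe only the box of $p$. The density vector $\tilde p$ of this experiment is the $\nu$-average of $p$ over the corresponding event.

For $\mathcal E^+_n$ enlarge the measure space by choosing a random corner $\tilde p$ of the box of $p$, with conditional mean $p$. The densities $\tilde p_\theta$ define an experiment whose projection to the original space is $\mathcal E_n$. The corner is sufficient for it. Let $\mathcal E^+_n$ be the observation of the corner.

In both cases $\tilde p_\theta\le\max(e\,p_\theta,e^{-n^2})$, and the same holds with $p$ and $\tilde p$ interchanged. So the integrals in (1) agree up to a factor $e$ and a superexponentially small term.

The set $\{p_\theta\le e^{-n^2/2}\}$ has superexponentially small probability under both densities $p_\theta$ and $\tilde p_\theta$. Outside it these densities agree up to a factor $e$, and

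$$\tilde p_\eta/\tilde p_\theta\le\max\big(e^2p_\eta/p_\theta,\ e^{1-n^2/2}\big),$$

again also with $p$ and $\tilde p$ interchanged. Fix $h$ and let $n$ be large. If one of the two versions of $L^n_{\theta\eta}$ is at least $h$ there, then the other is at least $h-3/n$. Hence $g_\theta$, (S) and (C) are preserved. *q.e.d.*

**Proof of Theorem 4:**

**I.** We begin with the last inequality in (4). Let $\phi$ be a sublinear function on $[0,\infty)^\Theta$ with $|\phi(p)-\phi(p')|\le\sum|p_\theta-p'_\theta|$. By Jensen's inequality, $\Phi=\int\phi(p)\,d\nu$ cannot increase under a kernel. Therefore

$$l\,\delta_n\ge\Phi(\mathcal F_{m_n})-\Phi(\mathcal E_n).\tag{11}$$

If $z\ge0$ and $f_T(z)<f^r_T(z)$, take $\phi(p)=-\min_{\theta\in T}e^{-nz_\theta}p_\theta$. Then (11) gives $\delta_n\ge e^{-nf_T(z)-o(n)}$.

If $g^r_\theta(y)<g_\theta(y)$, choose $\kappa>0$ with $g^r_\theta(y)<g_\theta(y-2\kappa)$ and take

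$$\phi(p)=e^{-ny^+}\max\Big(0,\ p_\theta-\sum_{\eta\ne\theta}e^{n(y_\eta-2\kappa)}p_\eta\Big).$$

Then

$$e^{ny^+}\Phi(\mathcal E_n)\le P_\theta(L^n_\theta\ge y-2\kappa),\qquad e^{ny^+}\Phi(\mathcal F_{m_n})\ge(1-le^{-n\kappa})\,P'_\theta\Big(\frac{m_n}nL'^{m_n}_\theta\ge y-\kappa\Big).$$

By Remark 1 and (11), $\delta_n\ge e^{-n(g^r_\theta(y)+y^+)-o(n)}$. This proves the last inequality in (4).

**II.** Let $r_1>r$, $\sigma=r/r_1$ and $0<c<\sigma\Delta(r_1)$. We show that $\delta_n\le2e^{-nc}$ for large $n$.

1. Since $\delta_n\le\delta(\mathcal E^-_n,\mathcal F^+_{m_n})$, Lemma 2 allows us to assume that both experiments are finite. They are then given by vectors $(p_x)_{x\in X}$ and $(q_j)_{j\in J}$ with $N=\max(\#X,\#J,l)=e^{o(n)}$. Put

$$\varepsilon=e^{-nc},\qquad\tilde q_j=(1-\varepsilon)q_j+\varepsilon/\#J.$$

This changes each law by at most $2\varepsilon$. So it suffices to obtain $(\tilde q_j)$ exactly as a randomisation of $(p_x)$.

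Since $c/\sigma<\Delta(r_1)$, the definition (3) gives

$$z\ge0,\ f_T(z)\le c/\sigma\quad\Longrightarrow\quad f^{r_1}_T(z)\le f_T(z),\tag{12}$$

$$g^{r_1}_\theta(y)+y^+\le c/\sigma\quad\Longrightarrow\quad g_\theta(y)\le g^{r_1}_\theta(y).\tag{13}$$

Note also that $f^r_T(\sigma z)=\sigma f^{r_1}_T(z)$ and $g^r_\theta(\sigma y)=\sigma g^{r_1}_\theta(y)$.

2. We construct the vectors for Lemma 1. For $\theta\ne\eta$ choose $h_{\theta\eta}$ with

$$\min(rD'_{\theta\eta},c)<h_{\theta\eta}<\min(r_1D'_{\theta\eta},c/\sigma).$$

Write $h=h_{\theta\eta}$ for the moment, and let $T=\{\theta,\eta\}$, $z_\theta=h$, $z_\eta=0$. For $h/r_1<h'<D'_{\theta\eta}$ we have

$$\int\min(e^{-mh/r_1}p'^m_\theta,\ p'^m_\eta)\,d\nu'\le e^{-mh/r_1}P'_\theta(L'^m_{\theta\eta}<h')+e^{-mh'}.$$

So (C) gives $f^{r_1}_T(z)>h$. As $h<c/\sigma$, (12) forces $f_T(z)>h$. Hence

$$P_\theta(L^n_{\theta\eta}<h)\le e^{nh}\int\min(e^{-nh}p^n_\theta,\ p^n_\eta)\,d\nu$$

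decays exponentially. The sets

$$X_\theta=\{x:p_x(\theta)>0,\ p_x(\eta)\le e^{-nh_{\theta\eta}}p_x(\theta)\text{ for all }\eta\ne\theta\}$$

therefore satisfy $P_\theta(X\setminus X_\theta)\le e^{-n\kappa_0}$ for some $\kappa_0>0$ and all large $n$. They are disjoint, since all $h_{\theta\eta}$ are positive. Put $\beta=1/(16N^2)$ and

$$u_\theta=(1-\beta)\sum_{x\in X_\theta}p_x,\qquad v_x=\begin{cases}\beta p_x&\text{if }x\in\bigcup_\theta X_\theta,\\p_x&\text{otherwise.}\end{cases}$$

These vectors form a randomisation of $(p_x)$. The sums $\sum_{x\in X_\theta}p_x$ tend to the unit vectors, so the $u_\theta$ are linearly independent for large $n$.

In the next three steps we verify (A) and (B) for $(\tilde q_j)$ and large $n$, with a factor $2$ to spare in each inequality. Every exponential margin absorbs the powers of $N$.

3. *Condition (A) for $x\in X_\theta$.* Let $A=\{\eta\ne\theta:rD'_{\theta\eta}<h_{\theta\eta}\}$, and choose $h'_\eta\in(rD'_{\theta\eta},h_{\theta\eta})$ for $\eta\in A$. By (C), the outcomes $j$ with $q_j(\eta)\ge e^{-nh'_\eta}q_j(\theta)$ for all $\eta\in A$ have $P'_\theta$-probability tending to $1$. One of them satisfies $q_j(\theta)\ge1/(2N)$.

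For this $j$ we have $v_x(\theta)\le\beta\le\tilde q_j(\theta)/(4N)$. For $\eta\in A$ we have $\tilde q_j(\eta)\ge e^{-nh'_\eta-o(n)}$. For the other $\eta\ne\theta$ we have $c<h_{\theta\eta}$ and $\tilde q_j(\eta)\ge e^{-nc-o(n)}$. In both cases $v_x(\eta)\le e^{-nh_{\theta\eta}}$ is exponentially smaller than $\tilde q_j(\eta)$.

4. *Condition (A) for the other $x$.* Suppose that it fails for $x=x_n$ and infinitely many $n$. Along a subsequence, $-\frac1n\log p_x$ converges to some $a\in[\kappa_0,\infty]^\Theta$. Let $T=\{\theta:a_\theta\le c\}$. In the coordinates outside $T$ the required inequality holds for every $j$, because $\tilde q_j\ge\varepsilon/N$. So we may assume $T\ne\emptyset$.

Put $a^*=\max_{\theta\in T}a_\theta$ and $z_\theta=a^*-a_\theta\ge0$ for $\theta\in T$. The single outcome $x$ shows that $f_T(z)\le a^*\le c$. By (12), $f^r_T(\sigma z)\le\sigma a^*$. This means that

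$$\sum_j\min_{\theta\in T}e^{-n\sigma z_\theta}q_j(\theta)\ge e^{-n\sigma a^*-o(n)}.$$

The largest term gives a $j$ with $q_j(\theta)\ge e^{-n\sigma a_\theta-o(n)}$ for all $\theta\in T$. Since $\sigma a_\theta<a_\theta$, this $j$ has the required property along the subsequence. That is a contradiction.

5. *Condition (B).* Suppose that it fails for $(j_n,\theta)$ and infinitely many $n$. Along a subsequence, $-\frac1n\log q_j$ converges to some $b\in[0,\infty]^\Theta$. Then

$$\frac1n\log\frac{\tilde q_j(\theta)}{\tilde q_j(\eta)}\longrightarrow w_\eta:=\min(b_\eta,c)-\min(b_\theta,c).$$

If $w_\eta<h_{\theta\eta}$ for all $\eta\ne\theta$, then $u_\theta$ serves the pair, a contradiction. This covers the case $b_\theta\ge c$, where $w\le0$. It also covers the case $b_\theta=0$, where (C) implies $b_\eta=rD'_{\theta\eta}$.

Let now $0<b_\theta<c$. Since $w_\eta\le b_\eta-b_\theta$, the single outcome $j$ shows that $g^r_\theta(w)\le b_\theta$. Moreover $b_\theta+w^+\le c$. So (13) applies to $y=w/\sigma$ and gives $g_\theta(w/\sigma)\le b_\theta/\sigma$. For $\tau<\sigma$ close to $\sigma$ we have

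$$w':=\tau w/\sigma+(1-\tau)h_0>w,$$

and (S) gives $g_\theta(w')\le\tau b_\theta/\sigma<b_\theta$.

Choose $w<w''<w'$. By Remark 1 ii), the event $\{L^n_\theta\ge w''\}$ has $P_\theta$-probability at least $e^{-ng_\theta(w')-o(n)}$. It therefore contains an outcome $x$ with

$$v_x(\theta)\ge\beta p_x(\theta)\ge e^{-ng_\theta(w')-o(n)},\qquad v_x(\eta)/v_x(\theta)\le e^{-nw''_\eta}.$$

Since $\tilde q_j(\theta)=e^{-nb_\theta+o(n)}$, this $v_x$ meets both requirements in (B) with exponential margins. Again we have a contradiction.

Lemma 1 now gives $\delta_n\le2e^{-nc}$ for large $n$.

**III.** By II, $\liminf-\frac1n\log\delta_n\ge(r/r_1)\Delta(r_1)$. Let $r<r_2<r_1$. Observing $\mathcal F$ for longer can only increase the deficiency, so $\delta_n\le\delta(\mathcal E_n,\mathcal F_{\lfloor r_2n\rfloor})$ for large $n$. We apply II with $r_2$ in place of $r$ and let $r_2\uparrow r_1$. This gives

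$$\liminf-\frac1n\log\delta_n\ge\Delta(r_1).$$

Together with I it shows that $\Delta(r_1)\le\Delta(r)$ and proves (4).

For b) we carry out II directly with the sufficient statistics. After enlarging $C$, all nonzero entries of the $p_x$ and $q_j$ are at least $e^{-Cn}$. Since $\Delta(r+)=\infty$, we can choose $r_1$ and $c$ with $2C<c<\sigma\Delta(r_1)$. We claim that (A) and (B) then hold for $(q_j)$ itself.

The ratio $\tilde q_j(\eta)/q_j(\eta)$ tends to $1$ uniformly over the nonzero entries, and we had a factor $2$ to spare. So only the entries $q_j(\eta)=0$ need attention. In (A) we then have $v_x(\eta)\le\varepsilon<\beta e^{-Cn}$, which forces $v_x(\eta)=0$. In (B), where $q_j(\theta)>0$, the serving vector satisfies

$$v(\eta)/v(\theta)\le2\varepsilon e^{Cn}<e^{-Cn}.$$

A nonzero ratio of two entries of some $v_x$ or $u_\theta$ is at least $e^{-Cn}$. Hence $v(\eta)=0$. Lemma 1 therefore applies to $(q_j)$, and $\delta_n=0$. *q.e.d.*

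**Remark 4:** The right hand side of (11) is, for both choices of $\phi$, a difference of minimal Bayes risks up to normalisation. These risks belong to problems with at most $l$ decisions. So wherever $\Delta$ is continuous, such problems already attain the rate of the full deficiency.

## 7 Conclusion

We compared two Markov chain experiments over the same finite parameter set. We obtained the exponential rate of their deficiency and the ratio of sample sizes below which one experiment can be simulated exactly from the other. The risk rate of [SW97] is the case in which the second experiment reveals the parameter. In general, pairs of parameters do not suffice, and for unequal zero patterns neither do the spectral radii of the full matrices $\pi_t$.

The Markov property was used only to compute the functions $f_T$ and $g_\theta$ and to check the hypotheses of Theorem 4. For other processes the comparison is thus reduced to a large deviation problem for likelihood ratios. We have not solved that problem for hidden Markov chains with zero entries or for random fields with phase transitions. Nor have we determined the behaviour of $\delta_n$ inside the windows at the discontinuities of $\Delta$.
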